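# Worst-Case Equilibrium Gap in Fixed-Rate Electric Vehicle Charging: Cubic in the Horizon for One Charging Length, Exponential for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stochastic protocol of Gan, Topcu and Low schedules $N$ electric vehicles (EVs) over $T$ time slots so as to reduce the squared norm of the total demand. Each EV charges at a constant rate and without interruption. The known bound on the additive sub-optimality gap of the protocol's equilibria is linear in $N$. We ask which differences between EVs can make this gap large, and find that the decisive one is the charging length.

Let all rates be at most one. We prove that the gap has a bound that depends on $T$ alone. For a fixed set of charging lengths, the worst gap over all fleets and non-EV demands is $\Theta(T^3)$ if the set has one element, and $2^{\Theta(T)}$ if it has two or more. For lengths 1 and 2, the protocol can incur an exponential expected gap even from its own initialization. On a fixed horizon, the expected gap after $k\ge2$ iterations is $O((1+N/k)^2)$, and this order is tight for $k\le N/8$.

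**Index Terms**—electric vehicle charging, stochastic algorithm, Nash equilibrium, error bound, convergence rate.

## Notation

| | |
|---|---|
| $N$, $T$ | numbers of EVs and of time slots |
| $D$ | non-EV demand |
| $\rho_n,\ \ell_n$ | charging rate and charging length of EV $n$ |
| $\mathcal T_n$ | slots in which EV $n$ may start |
| $r_{n,b}$ | profile of EV $n$ if it starts in slot $b$ |
| $C_n$ | $\Vert r_{n,b}\Vert^2=\rho_n^2\ell_n$ |
| $y$ | total demand $D+\sum_n r_n$ |
| $e_t,\ \mathbf 1$ | unit vector of slot $t$, all-ones vector |

## I. Introduction

An EV that must charge at a fixed rate and without interruption controls only its starting time. Flattening the demand at a transformer is then a discrete problem. Gan, Topcu and Low [1] address it with a distributed stochastic charging algorithm (DSC). They prove that DSC almost surely reaches an equilibrium, and that every equilibrium costs at most $2\sum_nC_n$ more than the optimum.

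That bound adds one term for each EV, whatever the composition of the fleet. EVs differ in plug-in time, deadline, rate and charging length. Which of these differences can make an equilibrium poor? To our knowledge, this question has not been studied.

Earlier work on large fleets is of two kinds. The first concerns equilibria. Reference [2] extends [1] and bounds the sub-optimality ratio by $O(1/N)$. Reference [3] studies a game with the same strategy sets, treating efficiency analytically for a continuum of identical EVs and numerically for finite fleets. Reference [4] compares mixed equilibria of weighted congestion games with their continuous limits, with estimates of square-root order in the largest weight.

The second kind concerns algorithms based on convex relaxation. With the cost divided by $N^2$, the stochastic Frank–Wolfe method of [5] has gap $O(1/k)$ for $k\le2N$, in any dimension. In fixed dimension, the Shapley–Folkman lemma gives solutions within $O(1/N^2)$ of the relaxed optimum [5], [6], and [6] computes one through a dedicated recovery step. These results do not show that all equilibria, or the iterates of DSC, are that accurate.

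This paper makes three contributions, all for the quadratic objective and rates at most one.

1. We bound the gap of every equilibrium independently of $N$ and $D$, and give a matching-order convergence rate for the unmodified DSC. On a fixed horizon, its expected gap divided by $N^2$ is $O(1/k^2+1/N^2)$.
2. We classify the dependence on the horizon. With one charging length the worst gap is $\Theta(T^3)$, however much the plug-in times, deadlines and rates differ. With any two fixed distinct lengths it is $2^{\Theta(T)}$. In that case the bound $2\sum_nC_n$ is attained up to an additive constant on a horizon that is only logarithmic in $N$.
3. We show that the exponential gap is robust. It persists if groups of subexponentially many EVs may move together. For lengths 1 and 2, DSC can incur it from its own initialization.

Several ideas come from elsewhere. Our relocation constant is an error-bound constant of Hoffman type [7]. Estimating such constants by subdeterminants is classical in proximity theory [8]. Reference [9] bounds the weight that must be shifted in a convex decomposition by the distance travelled. The recursion behind the $1/k^2$ rate is of a kind familiar from Frank–Wolfe analyses [10], and the nearest-smaller-value structure in Appendix C is that of a Cartesian tree [11]. In selfish routing, a similar jump from polynomial to exponential inefficiency occurs between one and two commodities [12], with a different objective and construction.

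Section II states the model, and Section III gives the bounds and the classification. Section IV follows DSC on two explicit instances, and Section V concludes. The proofs are in the appendix.

## II. Problem Formulation

There are $N\ge2$ EVs, $T$ slots, and a non-EV demand $D\in\mathbb R^T$ with $D\ge0$. We use the model of [1].

**A1** EV $n$ draws power $\rho_n\in(0,1]$ in $\ell_n$ consecutive slots, and no power otherwise.

**A2** Its starting slot lies in a nonempty interval $\mathcal T_n\subseteq\{1,\dots,T-\ell_n+1\}$, determined by its plug-in time and deadline.

*Remark 1:* The bound $\rho_n\le1$ fixes the unit of power. For rates up to $\rho$, multiply all gaps below by $\rho^2$.

We call the profiles $r_{n,b}$, $b\in\mathcal T_n$, the *options* of EV $n$. A feasible profile $r=(r_1,\dots,r_N)$ selects one option for each EV. Its cost and its sub-optimality gap are

$$L(r):=\Big\|D+\sum_nr_n\Big\|^2,\qquad G(r):=L(r)-\min_{\tilde r\text{ feasible}}L(\tilde r).$$

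**Algorithm DSC [1]:** Set $r_n^0=0$ for all $n$. In iteration $k\ge1$, the transformer broadcasts $d^k=(D+\sum_nr_n^{k-1})/N$. Each EV $n$ computes the probability distribution $p$ on $\mathcal T_n$ that minimizes

$$\Big\|\frac N{N-1}\big(d^k-r_n^{k-1}\big)+\sum_bp_br_{n,b}\Big\|^2,\tag{1}$$

and draws $r_n^k$ from it, independently of the other EVs.

The minimizer is unique, because the options of an EV are linearly independent. An *equilibrium* is a feasible profile that DSC leaves with probability zero. By [1, Theorem 2], DSC almost surely reaches one.

Given a feasible $r$ with starting slots $a_n$ and total demand $y$, define

$$v_{n,b}:=r_{n,b}-r_n,\qquad \Delta_{n,b}:=2\langle y,v_{n,b}\rangle+\|v_{n,b}\|^2 .$$

Thus $\Delta_{n,b}$ is the change in $L$ when EV $n$ alone moves to slot $b$. Note that $\|v_{n,b}\|^2=2\rho_n^2\min\{\ell_n,|b-a_n|\}$. The next lemma restates the descent and equilibrium properties from [1], [2] in the form we need.

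**Lemma 1:** *Let $k\ge1$ and $r^k=r$. In iteration $k+1$, EV $n$ uses the distribution that minimizes*

$$Q_n(p):=\sum_bp_b\Delta_{n,b}+(N-1)\Big\|\sum_bp_bv_{n,b}\Big\|^2,$$

*and $E[L(r^{k+1})\mid r^k=r]\le L(r)+\sum_n\min_pQ_n(p)$. The profile $r$ is an equilibrium if and only if all $\Delta_{n,b}\ge0$.*

*Proof:* See Appendix A. □

## III. Sub-Optimality and Charging Lengths

### A. Bounds That Do Not Grow with the Fleet

The proof in [1] moves every EV to its position in a relaxed optimum. Most of these moves cancel in the total demand, so we count only those that are needed.

**Definition 1:** *A **plan** at a feasible profile $r$ is a family $\mu_{n,b}\ge0$, $b\in\mathcal T_n\setminus\{a_n\}$, with $\sum_b\mu_{n,b}\le1$ for every $n$. Its displacement and effort are*

$$u(\mu):=\sum_{n,b}\mu_{n,b}v_{n,b},\qquad V(\mu):=\sum_{n,b}\mu_{n,b}\|v_{n,b}\|^2 .$$

*The **relocation constant** of the fleet is the least $\kappa\ge0$ such that, at every feasible profile, each achievable displacement $u$ is achieved by a plan of effort at most $2\kappa\|u\|$.*

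This constant does not depend on $D$. Let $y^*$ be the total demand of least norm when every EV may use convex combinations of its options.

**Theorem 1:** *(a) Every equilibrium $r$ satisfies $G(r)\le\kappa^2$ and $\|y-y^*\|\le\kappa$.*

*(b) For every $k\ge2$, the iterates of DSC satisfy*

$$E\,G(r^k)\le\kappa^2\Big(1+\frac{6N}k\Big)^2 .$$

*Proof:* See Appendix B. □

**Theorem 2:** *(a) Every fleet has $\kappa^2\le T^56^T$.*

*(b) If all EVs have the same charging length, then $\kappa^2\le7T^3$.*

*Proof:* See Appendix C. □

*Remark 2:* Let $\bar E=\frac1N\sum_n\rho_n\ell_n$ be the mean energy per EV. Every feasible profile costs at least $N^2\bar E^2/T$. The expected ratio of the gap to the optimal cost is therefore at most

$$\frac{T\kappa^2}{\bar E^2}\Big(\frac1N+\frac6k\Big)^2 .$$

For fixed $T$ and $\bar E$ bounded away from zero, the ratio at equilibrium is $O(1/N^2)$, compared with $O(1/N)$ in [1], [2].

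### B. One Length versus Two

The cubic order cannot be improved for any length up to a constant fraction of the horizon.

**Theorem 3:** *Let $T\ge24\ell+1$. There is an instance with unit rates and all lengths equal to $\ell$ that has an equilibrium with $G(r)\ge\frac12\lfloor(T-1)/8\rfloor^3$.*

*Proof:* See Appendix D. □

With two lengths, one stretch of time can be filled either by short sessions or by long ones. Chaining such exchanges gives schedules in which a small correction of the total demand requires exponentially many EVs to move.

**Theorem 4:** *Let $\ell<m$, let $M=\operatorname{lcm}(\ell,m)$, and let $T\ge8M$. There is a fleet of $N\ge2^{\lfloor T/(4M)\rfloor-1}$ EVs, with unit rates and lengths in $\{\ell,m\}$, that has the following properties.*

*(a) For some $D\ge0$, there is an equilibrium with $G(r)\ge2\sum_nC_n-M^2$.*

*(b) For every integer $s\ge1$, there are $D\ge0$ and a profile $r$ such that no joint move of at most $s$ EVs lowers the cost, while $G(r)\ge\frac2{sm}\sum_nC_n-M^2$.*

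*Proof:* See Appendix E. □

In this fleet $\sum_nC_n\ge N$. Theorems 1–4 therefore give the classification.

**Corollary 1:** *Fix a nonempty finite set $\mathcal L$ of positive integers. Let $G_{\mathcal L}(T)$ be the supremum of $G(r)$ over all fleets satisfying A1–A2 with lengths in $\mathcal L$, all $D\ge0$, and all equilibria $r$. As $T\to\infty$,*

$$G_{\mathcal L}(T)=\begin{cases}\Theta(T^3)&\text{if }|\mathcal L|=1,\\[2pt]2^{\Theta(T)}&\text{if }|\mathcal L|\ge2,\end{cases}$$

*where the constants may depend on $\mathcal L$.*

## IV. Case Studies

The equilibria of Section III-B are chosen adversarially. We now analyze two instances in which DSC starts from $r^0=0$. Both studies are analytical.

### A. Convergence Rate

Take $T=2$, $D=0$, and an even number $N$ of EVs with rate 1 and length 1. Half of them must charge in slot 1, and the others may use either slot.

**Proposition 1:** *In this instance, $E\,G(r^k)\ge N^2/(32k^2)$ for $1\le k\le N/8$.*

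*Proof:* See Appendix F. □

Hence Theorem 1(b) has the right order in $N$ and $k$. On a fixed horizon with unit rates, the worst-case number of iterations needed to reach the guarantee $2\sum_nC_n$ in expectation is $\Theta(\sqrt N)$.

### B. Sub-Optimality Gap

**Theorem 5:** *For every integer $K\ge2$, there is an instance with $T=8K+5$, unit rates and lengths in $\{1,2\}$ in which*

$$E\,G(r^k)\ge10^{-4}\cdot4^K\qquad\text{for all }k\ge1 .$$

*The same bound holds for the expected gap of the equilibrium that DSC reaches.*

*Proof:* See Appendix G. □

*Remark 3:* The lower bounds concern the additive gap. The exponential ones use strongly varying non-EV demands, and they need exponentially many EVs because $G\le2\sum_nC_n$ at equilibrium. The upper bounds are also large-fleet results. For the parameters simulated in [1], namely $T=96$, $\ell=16$ and equal rates, $7T^3$ is smaller than $2\sum_nC_n$ only when $N$ exceeds about $2\times10^5$.

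## V. Conclusions

For the quadratic objective and bounded rates, the equilibrium gap of DSC stays bounded as the fleet grows on a fixed horizon. The worst gap is cubic in the horizon when the EVs share a charging length, and exponential once two distinct lengths are allowed. The same relocation constant gives an $O((1+N/k)^2)$ bound on the expected gap after $k$ iterations.

We have not determined the base of the exponential, or how it depends on the lengths. The lower bound for DSC from its own initialization is proved only for lengths 1 and 2.

## Appendix

### A. Proof of Lemma 1

Put $\bar v=\sum_bp_bv_{n,b}$. In iteration $k+1$, the vector in (1) equals $(y-r_n)/(N-1)+\bar v$. So EV $n$ minimizes

$$2\langle y-r_n,\bar v\rangle+(N-1)\|\bar v\|^2 .$$

All options of EV $n$ have the same norm, which gives $-2\langle r_n,v_{n,b}\rangle=\|v_{n,b}\|^2$. The displayed expression is therefore $Q_n(p)$.

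Let $p_n$ be the minimizer and $\bar v_n$ its mean move. By independence,

$$E[L(r^{k+1})\mid r^k=r]-L(r)=\sum_{n,b}p_{n,b}\Delta_{n,b}+\sum_{n\ne n'}\langle\bar v_n,\bar v_{n'}\rangle.\tag{2}$$

The last sum is at most $(N-1)\sum_n\|\bar v_n\|^2$, which proves the inequality.

Staying in place gives $Q_n=0$. If all $\Delta_{n,b}\ge0$, this is the unique minimum. If some $\Delta_{n,b}<0$, a small mass on $b$ gives $Q_n<0$, so EV $n$ moves with positive probability. □

### B. Proof of Theorem 1

Let $\Gamma(r):=L(r)-\|y^*\|^2\ge G(r)$. At a feasible $r$, the displacement $u=y^*-y$ is achievable. Choose a plan $\mu$ for it with effort $V\le2\kappa\|u\|$. Since $\|y+u\|^2=\|y^*\|^2$,

$$\sum_{n,b}\mu_{n,b}\Delta_{n,b}=2\langle y,u\rangle+V=-\Gamma(r)-\|u\|^2+V.\tag{3}$$

(a) At an equilibrium the left side is nonnegative. Hence

$$\Gamma(r)\le2\kappa\|u\|-\|u\|^2\le\kappa^2 .$$

Optimality of $y^*$ gives $\langle y^*,y-y^*\rangle\ge0$, so $\Gamma(r)\ge\|u\|^2$. Together with the first inequality above, this gives $\|u\|\le\kappa$.

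(b) Fix $\theta\in[0,1]$. Evaluate $Q_n$ at the distribution that puts mass $\theta\mu_{n,b}$ on each $b\ne a_n$. By the Cauchy–Schwarz inequality, $\|\sum_b\mu_{n,b}v_{n,b}\|^2\le\sum_b\mu_{n,b}\|v_{n,b}\|^2$. Lemma 1 and (3) now give, for $j\ge1$,

$$\begin{aligned}E[\Gamma(r^{j+1})\mid r^j=r]&\le(1-\theta)\Gamma(r)+\theta\big[(1+N\theta)V-\|u\|^2\big]\\&\le(1-\theta)\Gamma(r)+\theta\kappa^2(1+N\theta)^2 .\end{aligned}$$

Write $\gamma_j=E\,\Gamma(r^j)$ and take $\theta=3/(j+2)$. Then

$$j(j+1)(j+2)\gamma_{j+1}\le(j-1)j(j+1)\gamma_j+3j(j+1)\kappa^2\Big(1+\frac{3N}{j+2}\Big)^2 .$$

Summing over $j=1,\dots,k-1$ yields

$$\gamma_k\le\kappa^2\sum_{j=1}^{k-1}\omega_j\Big(1+\frac{3N}{j+2}\Big)^2,\qquad\omega_j:=\frac{3j(j+1)}{(k-1)k(k+1)} .$$

Here $\sum_j\omega_j=1$ and $\sum_j\omega_j/(j+2)^2\le3/k^2$. Minkowski's inequality gives $\gamma_k\le\kappa^2(1+3\sqrt3\,N/k)^2$, and $3\sqrt3<6$. □

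### C. Proof of Theorem 2

Fix a feasible profile and an achievable displacement $u\ne0$. For a plan $\mu$, let $U$ be the set of unit-rate moves $v_{n,b}/\rho_n$ with $\mu_{n,b}>0$. Call $w\in\mathbb R^T$ a *certificate* for $\mu$ if

$$\langle w,v\rangle\ge\tfrac12\|v\|^2\qquad\text{for all }v\in U.\tag{4}$$

Since $\rho_n^2\le\rho_n$, a certificate gives $V(\mu)\le2\langle w,u(\mu)\rangle\le2\|w\|\,\|u(\mu)\|$. It thus suffices to find a plan with displacement $u$ and a certificate of small norm.

**Part (a).** Choose a plan with displacement $u$ that minimizes $\sum\mu_{n,b}$. No nontrivial nonnegative combination of $U$ vanishes, since we could otherwise subtract a small multiple of it from the plan. By Gordan's theorem and scaling, a certificate exists.

Let $w$ be the certificate of least norm. It lies in the span of the moves for which (4) is tight. Choose a basis $v_1,\dots,v_j$ of this span from among those moves. Then $w$ is the least-norm solution of

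$$\langle w,v_i\rangle=\tfrac12\|v_i\|^2,\qquad i=1,\dots,j.\tag{5}$$

The entries of each move sum to zero, so $j\le T-1$. Each right side of (5) is at most $T/2$.

Rewrite (5) in the variables $W(t)=\sum_{t'\le t}w(t')$, with $W(0)=0$. A move of length $\ell$ from $a$ to $b$ gives the left side

$$W(b+\ell-1)-W(b-1)-W(a+\ell-1)+W(a-1).$$

The rows of this system are independent integer vectors of norm at most $\sqrt6$. Select $j$ columns that form a nonsingular matrix, and set the other variables to zero. The determinant is a nonzero integer. Cramer's rule and Hadamard's inequality then give a solution with $|W(t)|\le j\cdot\frac T2\cdot6^{(j-1)/2}$.

The corresponding solution of (5) has entries at most $T^26^{T/2}$ in absolute value. Hence $\|w\|^2\le T^56^T$.

**Part (b).** Let $\ell$ be the common length and $A=T-\ell+1$. Let $I_a$ be the indicator of slots $a,\dots,a+\ell-1$. The function $c(a,b):=\min\{\ell,|a-b|\}$ is a metric, and $\frac12\|I_b-I_a\|^2=c(a,b)$.

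*Step 1: ordering the starting slots.* Choose a plan with displacement $u$ that minimizes $\sum\rho_n\mu_{n,b}|b-a_n|$. Whenever $\mu_{n,b}>0$, draw an arc $x\to b$ from every slot $x$ between $a_n$ and $b$, including $a_n$ and excluding $b$.

Suppose that $b_0\to b_1\to\dots\to b_j=b_0$ is a simple cycle, and that its $i$th arc comes from EV $n_i$. For each $i$, transfer mass $\varepsilon/\rho_{n_i}$ of that EV from $b_i$ to $b_{i-1}$. If $b_{i-1}=a_{n_i}$, the mass is simply removed from the plan. By A2, the result is a plan for small $\varepsilon>0$.

The displacement changes by $\varepsilon\sum_i(I_{b_{i-1}}-I_{b_i})=0$, while the minimized sum decreases. This is a contradiction, so the digraph is acyclic. Choose an injective $g:\{1,\dots,A\}\to(0,\infty)$ that decreases along every arc, and set $g(0)=g(A+1)=0$.

*Step 2: a potential.* For $1\le a\le A$, let $\lambda(a)<a$ and $\sigma(a)>a$ be the nearest positions on each side with a smaller value of $g$. Put $\phi(0)=\phi(A+1)=0$. In order of increasing $g$, define

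$$\phi(a):=\max_{x\in\{\lambda(a),\sigma(a)\}}\big[\phi(x)+c(a,x)\big].$$

Suppose that $\mu_{n,b}>0$ and $b>a_n$. Every position in $[a_n,b)$ has a larger value of $g$ than $b$, so iterating $\sigma$ from $a_n$ reaches $b$. The triangle inequality gives

$$\phi(a_n)-\phi(b)\ge c(a_n,b).\tag{6}$$

For $b<a_n$ the same argument applies with $\lambda$.

*Step 3: increments of the potential.* We claim that there are numbers $\xi(a)\ge0$ with

$$|\phi(a)-\phi(a+1)|\le3\ell+\xi(a)\quad(1\le a<A),\qquad\sum_a\xi(a)\le2A.\tag{7}$$

Call $x\in\{1,\dots,A\}$ *wide* if $\sigma(x)-x>\ell$. For wide $x$, the integer intervals $(x-c(x,\lambda(x)),\,x]$ are pairwise disjoint. Indeed, suppose that those of $x<x'$ meet. Then $\lambda(x')<x$ and $x'-x<\ell$. It follows that $g(x)>g(x')$, so $\sigma(x)\le x'$ and $x$ is not wide. Consequently,

$$\sum_{x\text{ wide}}c(x,\lambda(x))\le A.\tag{8}$$

Now suppose that $g(a)>g(a+1)$. Put $x_1=a$ and $x_{i+1}=\lambda(x_i)$, and stop at the first $x_{j+1}$ with $g(x_{j+1})<g(a+1)$. For $i\le j$, every position in $(x_i,a]$ has a larger value of $g$ than $x_i$. Thus $\sigma(x_i)=a+1$ for $i\le j$, and $x_{j+1}=\lambda(a+1)$. In particular, $\phi(x_{j+1})\le\phi(a+1)$.

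Applying the definition of $\phi$ successively to $x_j,\dots,x_1$ gives

$$0\le\phi(a)-\phi(a+1)\le\ell+\sum_{i=1}^jc(x_i,x_{i+1}).$$

The $x_i$ with $i\le j$ that are not wide form an initial segment and satisfy $x_i\ge a+1-\ell$. Their terms sum to at most $2\ell$. Let $\xi(a)$ be the sum of the other terms.

A wide $x$ contributes only to $\xi(\sigma(x)-1)$. By (8), these values of $\xi$ sum to at most $A$. The positions with $g(a)<g(a+1)$ are treated by reflection and contribute at most another $A$. This proves (7).

*Step 4: the certificate.* Choose $w$ so that

$$w(a+\ell)-w(a)=\phi(a)-\phi(a+1),\qquad1\le a<A .$$

Then $\langle w,I_b-I_a\rangle=\phi(a)-\phi(b)$, and (6) shows that $w$ is a certificate.

Each residue class modulo $\ell$ contains at most $T/\ell$ of these increments. By (7), the total variation of $w$ on a class is at most $3T+2A\le5T$. We are free to add a constant on each class, so we may take $|w(t)|\le5T/2$. Hence $\|w\|^2\le\frac{25}4T^3\le7T^3$. □

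### D. Proof of Theorem 3

Let $J=\lfloor(T-1)/8\rfloor\ge3\ell$ and $q=\lfloor J/(3\ell)\rfloor$, so that $J/6\le q\ell\le J/3$. Relabel the slots so that they include $-4J,\dots,4J$. Let $I_j^+$ be the indicator of $j,\dots,j+\ell-1$, and let $I_j^-$ be its reflection about 0.

For $J\le j\le3J$, put $f_j=q\min\{j-J,3J-j\}$. For each sign, place $f_j$ EVs at $I_j^\pm$, with options ranging from $I_j^\pm$ to $I_{j+1}^\mp$. Choose $D$ so that $y(t)=\eta-|t|$, with $\eta$ large enough that $D\ge0$.

The move $v$ to the far end has $\langle y,v\rangle=-\ell$ and $\|v\|^2=2\ell$, so its $\Delta$ is zero. Every other option lies between $I_j^-$ and $I_j^+$. Since $y$ is even and concave, a move $v$ to such an option has $\langle y,v\rangle\ge0$. The profile is therefore an equilibrium.

Now move all $2qJ^2$ EVs to their far ends. The displacement is

$$u=\sum_{j=J+1}^{3J}(f_{j-1}-f_j)(I_j^++I_j^-).$$

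It has at most $6J$ nonzero entries, each at most $q\ell$ in absolute value. The cost decreases by

$$-2\langle y,u\rangle-\|u\|^2\ge4q\ell J^2-6J(q\ell)^2\ge J^3/2.\qquad\square$$

### E. Proof of Theorem 4

Consider a fleet of unit-rate EVs in which the earliest and latest options of each EV are disjoint. Designate one of these two as its *source* and the other as its *target*, and let $v_n$ be the target minus the source. Call the remaining options *interior*.

The fleet is an *amplifier* if there are vectors $h$ and $\psi$ such that:

- **(i)** for each EV, $\langle h,\cdot\rangle$ is equal at the source and the target, and strictly larger at every interior option;
- **(ii)** $\langle\psi,v_n\rangle=-\ell_n$ for all $n$;
- **(iii)** $\|\sum_nv_n\|^2\le M^2$.

**Lemma 2:** *For every $K\ge1$, there is an amplifier with lengths in $\{\ell,m\}$ that has at least $2^K$ EVs and uses at most $4M(K+1)$ slots.*

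*Proof:* We distinguish three cases.

*Case 1: $(\ell,m)=(1,2)$.* Use the $8K+5$ slots $-4K-2,\dots,4K+2$ and the following EVs, where $i=1,\dots,K$.

| Group | Source slots | Target slots | Number of EVs |
|---|---|---|---|
| centre | $1,\ 2$ | $-2,\ -1$ | $2^K$ |
| centre | $-1$ | $1$ | $2^{K+1}$ |
| right $i$ | $4i+1,\ 4i+2$ | $4i-2,\ 4i-1$ | $2^{K-i}$ |
| right $i$ | $4i-1$ | $4i-2$ | $2^{K-i}$ |
| right $i$ | $4i-3$ | $4i+1$ | $2^{K-i+1}$ |

Add the groups "left $i$", obtained from "right $i$" by reflecting about 0 and exchanging source and target. The number of EVs and the sum of their lengths are

$$Z=11\cdot2^K-8,\qquad B=14\cdot2^K-10.\tag{9}$$

Let $h$ be even and $\psi$ odd, with the following values on the nonnegative slots, where $i\ge0$.

| $t$ | $4i$ | $4i+1$ | $4i+2$ | $4i+3$ |
|---|---|---|---|---|
| $h(t)$ | $2^{K+1}$ | $0$ | $2^i$ | $2^i$ |
| $\psi(t)$ | $0$ | $-i-\frac12$ | $7\cdot2^i-i-\frac{11}2$ | $7\cdot2^i-i-\frac92$ |

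In the five rows of the first table, the common value of $\langle h,\cdot\rangle$ at source and target is $1$, $0$, $2^i$, $2^{i-1}$ and $0$, respectively. In the first three rows, each interior option covers a multiple of 4 and so has value at least $2^{K+1}$. The fourth row has no interior option, and those of the fifth have positive value. This proves (i).

Substitution gives (ii). For example, in the third row $\langle\psi,\cdot\rangle$ equals $7\cdot2^i-2i-6$ at the source and $7\cdot2^i-2i-8$ at the target. The left groups inherit (i) and (ii) by symmetry.

For (iii), put $\delta_i=e_{4i+2}-e_{4i+1}$, and let $\delta_i'$ be its reflection. The moves of group "right $i$" sum to $2^{K-i}(2\delta_{i-1}-\delta_i)$, so all right groups together give $2^K\delta_0-\delta_K$. The left groups give $\delta_K'-2^K\delta_0'$, and the centre gives $2^K(\delta_0'-\delta_0)$. Thus $\sum_nv_n=\delta_K'-\delta_K$, which has squared norm 4.

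For later use, we record that

$$\|\psi\|^2\le2\sum_{i=0}^K(1+49+49)4^i\le264\cdot4^K.\tag{10}$$

*Case 2: $m=2\ell$ and $\ell\ge2$.* Replace each slot $t$ of Case 1 by a cell of $\ell$ slots, and stretch the sources, targets, $h$ and $\psi$ accordingly. Property (ii) persists, and $\|\sum_nv_n\|^2=4\ell\le M^2$. Property (i) persists for options that are aligned with the cells.

Let $h'$ equal $t$ on the first slot of cell $t$, $-t$ on its last slot, and zero elsewhere. Then $\langle h',\cdot\rangle$ is zero on aligned options, and is 1 or 2 on the others. Adding a large multiple of $h'$ to $h$ gives (i). The number of slots is $(8K+5)\ell\le4M(K+1)$.

*Case 3: $m\ne2\ell$.* Here $\nu:=M/\ell\ge3$. Take blocks $0,\dots,K$ of $M$ slots each, with one spacer slot between consecutive blocks. Partition each block in two ways: into *short tiles* of length $\ell$, and into *long tiles* of length $m$.

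Link each long tile to the next long tile in time. Link each short tile to the next short tile, except that the last two short tiles of block $i$ are not linked when $i\ge1$. The long tiles then form one path. The short tiles form the following paths:

- the $\nu$ tiles of block 0, with the first $\nu-1$ tiles of block 1;
- for $1\le i<K$, the last tile of block $i$, with the first $\nu-1$ tiles of block $i+1$;
- the last tile of block $K$, alone.

Associate with each link the difference of the indicators of its two tiles. Combinations of these link vectors correspond bijectively to assignments of coefficients to tiles that sum to zero on every path. Integer assignments correspond to integer combinations.

*The link vectors are linearly independent.* Suppose that such an assignment gives the zero vector. The two partitions have no common boundary inside a block. Hence the short tiles of block $i$ share one coefficient $z_i$, and its long tiles have coefficient $-z_i$. The last short path forces $z_K=0$, and the other short paths then force $z_{K-1}=\dots=z_0=0$.

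*The fleet.* Now set $z_0=(1-\nu)^K$ and $z_i=\nu(1-\nu)^{K-i}$ for $1\le i\le K$. Then

$$\nu z_0+(\nu-1)z_1=0,\qquad z_i+(\nu-1)z_{i+1}=0\ \ (1\le i<K),\qquad\sum_{i=0}^Kz_i=1 .$$

Give the short tiles of block $i$ the coefficient $z_i$, except that the last short tile of block $K$ gets 0. Give the long tiles of block $i$ the coefficient $-z_i$, except that those of block $K$ get $1-z_K$. Every path sums to zero.

The resulting vector vanishes outside block $K$. It equals 1 on the first $\nu-1$ short tiles of that block and $1-\nu$ on the last. Its squared norm is $\ell\nu(\nu-1)\le M^2$.

Write this vector as an integer combination of link vectors, and orient the links so that the coefficients are nonnegative. For each link, take as many EVs as its coefficient, with the two tiles as source and target. This gives (iii), and linear independence gives (ii). The first short link alone carries $|z_0|\ge2^K$ EVs.

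*The vector $h$.* Number the slots of a block $1,\dots,M$, and let $S=\{\alpha\ell+\beta m:\alpha,\beta\in\mathbb Z_{\ge0}\}$. For $0\le t\le M$, define

$$H(t):=\begin{cases}0&\text{if }\ell\mid t\text{ or }m\mid t,\\t&\text{for all other }t\in S,\\t-M-1&\text{if }t\notin S.\end{cases}$$

Put $h(t)=H(t)-H(t-1)$ in every block. Then $h$ sums to zero on every tile.

An interior option within a block occupies $(t,t+j]$, where $j\in\{\ell,m\}$ and $j\nmid t$. We check that $H(t+j)>H(t)$. If $t\notin S$, then $H(t)<0$, and $H(t+j)$ is either nonnegative or equal to $H(t)+j$.

If $t\in S$, write $t=\alpha j+\beta j'$, where $j'$ is the other length and $\beta\ge1$. Then $t+j\in S$ and $j\nmid t+j$. If $j'$ divided $t+j$, then $(\alpha+1)j$ would be a positive multiple of $M$, forcing $t+j>M$. Hence $H(t+j)=t+j>H(t)$.

Every other interior option covers a spacer. Taking $h$ large on the spacers gives (i). □

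To prove Theorem 4, apply Lemma 2 with $K=\lfloor T/(4M)\rfloor-1$, and extend $h$ and $\psi$ by zero to unused slots. Let $r$ place every EV at its source. Given $\varepsilon>0$, choose $D$ so that the total demand is

$$y=\Lambda h+\varepsilon\psi+\eta\mathbf 1 .$$

By (i), we can take $\Lambda$ so large that every joint move that uses an interior option increases the cost. We then take $\eta$ so large that $D\ge0$. This does not affect cost differences.

If a nonempty set $X$ of EVs moves to its targets, the cost changes by

$$-2\varepsilon\sum_{n\in X}\ell_n+\Big\|\sum_{n\in X}v_n\Big\|^2.\tag{11}$$

Taking $X$ to be the whole fleet gives $G(r)\ge2\varepsilon\sum_nC_n-M^2$.

For (a), take $\varepsilon=1$. Since $\|v_n\|^2=2\ell_n$, expression (11) vanishes for single EVs, so $r$ is an equilibrium.

For (b), take $\varepsilon=1/(sm)$. The integer vector $\sum_{n\in X}v_n$ is nonzero by (ii), and its entries sum to zero. Its squared norm is thus at least 2, so (11) is nonnegative whenever $|X|\le s$. □

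### F. Proof of Proposition 1

Let $X_k$ be the number of flexible EVs in slot 1 after iteration $k$. Then $G(r^k)=2X_k^2$, and $X_1$ is binomial with parameters $N/2$ and $1/2$.

By Lemma 1, an EV in slot 2 never moves. If $X_k=X\ge1$, each flexible EV in slot 1 leaves with probability

$$p=\frac{2X-1}{2(N-1)}\le\frac12 .$$

A binomial variable $Y$ with parameters $j$ and $\pi$ satisfies $E[1/(Y+1)]\le1/((j+1)\pi)$. Hence $E[1/(X_1+1)]\le4/N$, and

$$E\Big[\frac1{X_{k+1}+1}\,\Big|\,X_k=X\Big]\le\frac{1+2p}{X+1}\le\frac1{X+1}+\frac2N .$$

The final bound also holds for $X=0$. Therefore $E[1/(X_k+1)]\le(2k+2)/N$. For $k\le N/8$, Jensen's inequality gives

$$EX_k\ge\frac N{2k+2}-1\ge\frac N{8k},$$

and so $E\,G(r^k)\ge2(EX_k)^2\ge N^2/(32k^2)$. □

### G. Proof of Theorem 5

The idea is that every move of DSC uses up a fixed amount of the gap. After the first iteration, the gap is too small to pay for all the moves that are still needed.

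*The instance.* Let $\tau=2^{K-2}$. Take $2\tau$ copies of the amplifier from Case 1 of Lemma 2, all on the same slots. They contain $N_0=2\tau Z$ flexible EVs.

Add EVs of length 1 with a single option, so that the EV demand is a constant $\eta$ in every slot when all flexible EVs are at their targets. Choose the integer $\eta$ so large that $N\ge2N_0$. Finally, set $D=\Lambda h\ge0$.

The vector in (1) is $\Lambda h/(N-1)$ plus a vector that is bounded independently of $\Lambda$ and of the state. By (i), for large $\Lambda$ the derivative of (1) with respect to the mass of an interior option exceeds the derivative at the source. Fix such a $\Lambda$. Then DSC never uses an interior option.

The all-target profile has total demand $\Lambda h+\eta\mathbf 1$. By (i), every EV there minimizes its inner product with this vector. So that profile is optimal, even for the relaxed problem, and its total demand is $y^*$.

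Let $S_k$ be the set of flexible EVs at their sources after iteration $k$, and let $y^k$ be the total demand. Since $\langle y^*,v_n\rangle=0$,

$$y^k-y^*=-\sum_{n\in S_k}v_n,\qquad G(r^k)=\|y^k-y^*\|^2.\tag{12}$$

*The first iteration.* The source and target of a flexible EV have equal norms and equal inner products with $D$. By (1), the EV chooses each with probability $1/2$. Hence

$$E|S_1|=\tau Z,\qquad E\,G(r^1)=\Big\|\frac12\sum_nv_n\Big\|^2+\frac14\sum_n\|v_n\|^2=4\tau^2+\tau B.\tag{13}$$

*Later iterations.* Fix a state $r^k$. Let $\Delta_n$ be the change in cost if flexible EV $n$ alone switches between source and target, and let $p_n$ be the probability that it does so. By (12), $\Delta_n$ is an even integer. By Lemma 1, $p_n=0$ unless $\Delta_n\le-2$, and

$$p_n\le\frac{|\Delta_n|}{2(N-1)\|v_n\|^2}.$$

Only the flexible EVs can move. The last sum in (2) is therefore at most

$$(N_0-1)\sum_np_n^2\|v_n\|^2\le\frac{N_0-1}{2(N-1)}\sum_np_n|\Delta_n|\le\frac14\sum_np_n|\Delta_n| .$$

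It follows that

$$E[G(r^{k+1})\mid r^k]\le G(r^k)-\frac32\sum_np_n .$$

Since $G\ge0$, the expected total number of moves after the first iteration is at most $\frac23E\,G(r^1)$. Using (9), (13) and $K\ge2$, we obtain for every $k\ge1$

$$E|S_k|\ge\tau\Big(Z-\frac23B-\frac83\tau\Big)=\tau\Big(2^K-\frac43\Big)\ge\frac{4^K}6 .$$

*The remaining gap.* By (ii) and (12), $\langle\psi,y^k-y^*\rangle=\sum_{n\in S_k}\ell_n\ge|S_k|$. The Cauchy–Schwarz inequality, Jensen's inequality and (10) give

$$E\,G(r^k)\ge\frac{(E|S_k|)^2}{\|\psi\|^2}\ge\frac{4^K}{36\cdot264}>10^{-4}\cdot4^K .$$

The state space is finite and DSC converges almost surely. By bounded convergence, the same bound holds for the equilibrium that it reaches. □
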